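\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbb I}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\Zv}{\mathbf Z}
\newcommand{\zv}{\mathbf z}
\newcommand{\Cl}{\mathcal C}
\newcommand{\cavg}{c_{\mathrm{avg}}}

\title{Estimation bottlenecks under interference:\\ A short martingale proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karwa, Airoldi and Rubin showed that, under classical designs, unbiased estimation of
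average causal effects can have variance exponential in the interference degree, that
expected causal effects have polynomial variance, and that independent-set designs remove
the exponential cost. We give a short, self-contained proof. The new step is the analysis
of the independent-set designs. When the units are revealed in the random order that
defines the design, the entire error of each unit is a single martingale increment. The
variance is therefore a sum of squares, one for each unit, and it can be bounded without
joint inclusion probabilities or any distinction between pairs of units. The same argument
sharpens the original result. For outcomes bounded by $M$, on every graph with $n$ units
and maximum degree $d\ge1$, the variance is at most $16M^2(d+1)/n$ for the direct effect
and $16M^2(d^2+1)/n$ for the total effect. The earlier general bounds for these designs
were of order $d^2/n$ and $d^4/n$.
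\end{abstract}

\noindent\textbf{Keywords:} causal inference, interference, independent-set designs,
Horvitz--Thompson estimator, martingales

\section{Introduction}
\label{sec:intro}

When the outcome of a unit responds to the treatments of its neighbors, an experiment may
almost never show the potential outcomes that the investigator wants to compare. How much
this matters depends on the estimand. An \emph{average causal effect} (ACE) compares fixed
treatment--exposure combinations \citep{aronow2017}. An \emph{expected causal effect} (ECE)
averages over the combinations generated by a policy
\citep{hudgens2008,savje2021,hu2022}.

\citet{kar2026}, henceforth KAR, compare the two classes. They begin with an algebraic
decomposition of the potential outcomes, which is the one statement they label a theorem.
Their main quantitative result, stated over several propositions, has three parts. The
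variance of a Horvitz--Thompson estimator is bounded by a diagonal term, an overlap term
and a design-dependence term. Under graph-unaware designs, every unbiased estimator of the
direct or total effect has worst-case variance exponential in the degree, while
design-aligned ECEs have polynomial variance. Finally, two independent-set designs estimate
the direct and total effects with polynomial variance on every graph. We prove the
decomposition and all three parts.

The most involved part is the last, and the existing proof works pair by pair. KAR evaluate
a double integral for the probability that two units are both selected. They then sort the
pairs by graph distance and count them, for each design, once on locally tree-like graphs
and once on general graphs. \citet{kandiros2024} obtain polynomial rates with a different
design, built from a special ordering of a conflict graph and analyzed through an operator
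norm. Their spectral bound is stronger than ours on irregular graphs, and it already
implies that the orders $d/n$ and $d^2/n$ are attainable by some design. For related
designs and minimax theory, see \citet{kandiros2026} and \citet{karwa2026}.

Our proof needs no calculation on pairs. KAR's designs order the units at random and select
those that come first in their own neighborhood. Call the first unit in the neighborhood of
$i$ the \emph{leader} of $i$. Until the leader appears, nothing has been learned about
whether $i$ will be selected. Once it appears, the matter is settled. The error of unit $i$
is thus one martingale increment, and the variance is a sum of squares over leaders. Each
square is small because a leader can only lead its own neighbors. This treats both designs
and all graphs at once, using only the fact that each of $b$ units is first among them with
probability $1/b$.

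Several ingredients are borrowed. The random independent set is the one in the
probabilistic proof of the Caro--Wei bound \citep{alon2016}, and \citet{angel2013} computed
the variance of its size. Grouping units by leader is the 1-hop-max clustering, which
\citet{ugander2023} use to assign treatment. The probability that two sets have the same
leader is the min-hash formula of \citet{broder1997}. What we add is the martingale
identity~\eqref{eq:squares}, which we have not seen elsewhere, and the bounds it gives for
KAR's designs. We claim no new idea for the other parts. The decomposition is elementary and
also appears in \citet{karwa2018}. The three-term bound is the usual covariance expansion.
The lower bound is the orthogonality argument of \citet{godambe1965}, and its statement is
contained in \citet[Theorem~4.1.2]{karwa2026}. These proofs take a few lines each and are
given in full, so no step relies on a result from the cited papers.

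Section~\ref{sec:models} sets up the model and the decomposition.
Section~\ref{sec:estimation} treats estimation under a given design, and
Section~\ref{sec:designs} treats the independent-set designs.
Section~\ref{sec:discussion} matches our statements to those of KAR. Proofs are in the
appendices, with the main argument in Appendix~\ref{app:main}.

\section{Potential outcomes and causal estimands}
\label{sec:models}

There are $n$ units with treatments $\zv\in\{0,1\}^n$. Unit $i$ has an interference
neighborhood $N_i$ not containing $i$, degree $d_i=|N_i|$, and closed neighborhood
$\Cl_i=N_i\cup\{i\}$. An exposure mapping $f_i$ sends $\{0,1\}^{N_i}$ onto a set
$\mathcal E_i$ of exposure levels, with $f_i(\mathbf 0)=0$. Write
$D_i(\zv)=(z_i,f_i(\zv_{N_i}))$.

\begin{assumption}[Correct exposure mapping]
The potential outcome of unit $i$ depends on $\zv$ only through $D_i(\zv)$.
\end{assumption}

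We write $Y_i(x)$ for the outcome at the combination $x=(z,e)$ and call the collection of
these numbers a \emph{table}. Its entries are unrelated to one another. In all variance
bounds they satisfy $|Y_i(x)|\le M$. Arbitrary interference is the case in which $N_i$
contains all other units and $f_i$ is injective.

\subsection{Decomposition of the potential outcomes}

\begin{theorem}[Decomposition]
\label{thm:decomposition}
For each $i$ there are unique numbers $\alpha_i,\beta_i$ and functions $B_i,C_i$ on
$\mathcal E_i$ with $B_i(0)=C_i(0)=0$ such that
\[
Y_i(z,e)=\alpha_i+\beta_i z+B_i(e)+zC_i(e)\qquad\text{for all }(z,e).
\]
The map from the $2|\mathcal E_i|$ potential outcomes to these parameters is a linear
bijection.
\end{theorem}

The proof is in Appendix~\ref{app:models}.

\subsection{Average and expected causal effects}

Both classes of estimands have the form
\[
\tau=\frac1n\sum_{i=1}^n\sum_x w_i(x)Y_i(x)
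\]
with known coefficients. For an ACE, $w_i$ equals $1$ at a combination $x_i^+$, equals $-1$
at another combination $x_i^-$, and vanishes elsewhere. The direct treatment effect (DTE)
has $x_i^+=(1,0)$ and the total treatment effect (TTE) has $x_i^+=(1,f_i(\mathbf 1))$. Both
have $x_i^-=(0,0)$. For an ECE, $w_i$ is the difference of two probability distributions on
combinations.

Let $\nabla_kY_i(\zv)$ be the outcome of unit $i$ with $z_k$ set to $1$, minus its outcome
with $z_k$ set to $0$. When $\Zv$ is drawn from a Bernoulli policy, the expected direct and
indirect effects are
\[
\tau_{\mathrm{EDE}}=\frac1n\sum_i\E\,\nabla_iY_i(\Zv),
\qquad
\tau_{\mathrm{EIE}}=\frac1n\sum_i\sum_{k\in N_i}\E\,\nabla_kY_i(\Zv).
\]

\section{Estimation under a given design}
\label{sec:estimation}

A design draws a random element $\omega$ and uses it to produce the assignment $\Zv$. Put
$D_i=D_i(\Zv)$, $Y_i^{\obs}=Y_i(D_i)$ and $\pi_i(x)=\Pr(D_i=x)$. An estimator is a function
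of $\omega$ and the observed outcomes. We assume that $\pi_i(x)>0$ whenever $w_i(x)\ne0$.
Otherwise no unbiased estimator exists, since changing $Y_i(x)$ would change $\tau$ but not
the data.

\subsection{Upper and lower bounds}

For $i\ne j$, let $c_{ij}=\ind\{\Cl_i\cap\Cl_j\ne\emptyset\}$, and let $\rho_{ij}$ be the
supremum of $|\Cov\{u(\Zv_{\Cl_i}),v(\Zv_{\Cl_j})\}|$ over functions with $|u|,|v|\le1$.
Sums over $i\ne j$ run over ordered pairs, and $\cavg=n^{-1}\sum_{i\ne j}c_{ij}$.

\begin{theorem}[Variance under a given design]
\label{thm:fixed}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let each weight $h_i$ be a function of $\Zv_{\Cl_i}$, with $|h_i|\le H_i$ and
$V_i=\E h_i^2$. Then
\[
\Var\Big(\frac1n\sum_ih_iY_i^{\obs}\Big)\le\frac{M^2}{n^2}
\Big\{\sum_iV_i+\sum_{i\ne j}c_{ij}\sqrt{V_iV_j}
+\sum_{i\ne j}(1-c_{ij})\rho_{ij}H_iH_j\Big\}.
\]
The Horvitz--Thompson weights $h_i=w_i(D_i)/\pi_i(D_i)$ give an unbiased estimator
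$\hat\tau_{\mathrm{HT}}$ of $\tau$, with $V_i=\sum_x w_i(x)^2/\pi_i(x)$.
\item If $\hat\tau$ is unbiased for $\tau$ on every table with $|Y|\le M$, then
\[
\sup_{|Y|\le M}\Var(\hat\tau)\ge\frac{M^2}{n^2}\sum_i\sum_x
w_i(x)^2\Big\{\frac1{\pi_i(x)}-1\Big\}.
\]
\end{enumerate}
Terms with $w_i(x)=0$ are read as zero.
\end{theorem}

The proof is in Appendix~\ref{app:estimation}. KAR's bounds for ACEs and ECEs follow from
(i), because $\sqrt{V_iV_j}\le H_iH_j$. For an ACE one takes
$H_i=V_i=1/\pi_i(x_i^+)+1/\pi_i(x_i^-)$. Their lower bound is the largest single term
of~(ii).

\subsection{Exponential and polynomial rates}

Fix $0<\epsilon\le1/2$. Two kinds of design are called \emph{graph-unaware}. In the first,
treatments are independent with $p_k=\Pr(Z_k=1)\in[\epsilon,1-\epsilon]$. In the second,
$\Zv$ is exchangeable, the treated fraction always lies in $[\epsilon,1-\epsilon]$, and
$|\Cl_i|\le\epsilon n/2$ for all $i$. The second kind includes complete randomization.

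\begin{corollary}[Separation of ACEs and ECEs]
\label{cor:separation}
In \textup{(a)} and \textup{(b)}, suppose that exposure level $0$ occurs only when no
neighbor is treated, as for the identity, count, fraction and any-treated mappings.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Under a graph-unaware design, the Horvitz--Thompson weights for the DTE and the TTE
satisfy $(1-\epsilon/2)^{-(d_i+1)}\le V_i\le2(2/\epsilon)^{d_i+1}$. Every unbiased
estimator of either effect has
\[
\sup_{|Y|\le M}\Var(\hat\tau)\ge\frac{M^2}{n^2}\sum_i
\big\{(1-\epsilon/2)^{-(d_i+1)}-1\big\}.
\]
\item Suppose the units are partitioned into clusters, each assigned by an independent fair
coin, and $\Cl_i$ meets $m_i$ clusters. Every unbiased estimator of the TTE has worst-case
variance at least $M^2n^{-2}\sum_i(2^{m_i}-1)$.
\item Suppose the design is of the first kind and the policy equals the design. Put
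$s_k=Z_k/p_k-(1-Z_k)/(1-p_k)$ and $\kappa=1/\{\epsilon(1-\epsilon)\}$. The weights
$h_i=s_i$ and $h_i=\sum_{k\in N_i}s_k$ give unbiased estimators of the EDE and the EIE, with
\begin{align*}
\Var(\hat\tau_{\mathrm{EDE}})&\le\kappa M^2\,\frac{1+\cavg}{n},\\
\Var(\hat\tau_{\mathrm{EIE}})&\le\frac{\kappa M^2}{n^2}
\Big\{\sum_id_i+\sum_{i\ne j}c_{ij}\sqrt{d_id_j}\Big\}
\le\kappa M^2d_{\max}\,\frac{1+\cavg}{n}.
\end{align*}
On an undirected graph, $\cavg\le n^{-1}\sum_id_i^2$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:estimation}. On a $d$-regular graph, a fixed precision
thus requires $n$ exponential in $d$ for the DTE and TTE, while polynomial $n$ suffices for
the EDE and EIE. Cluster randomization can be exponentially costly too. If copies of the
$d$-dimensional hypercube are cut into $k$-dimensional subcubes, then $m_i=d-k+1$ for every
unit.

\section{Independent-set designs for average causal effects}
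\label{sec:designs}

In this section the interference graph is undirected, as in KAR's analysis of these
designs. A directed graph can be symmetrized, with degrees measured afterwards. Take $r=1$
for the DTE, and $r=2$ for the TTE or any other ACE. Let $K_i$ be the ball of radius $r$
around $i$, including $i$, and let $b_i=|K_i|$. Then $k\in K_i$ if and only if $i\in K_k$,
and $b_{\max}\le1+d_{\max}^{\,r}$.

\paragraph{Design (IS-$r$).}
\begin{enumerate}[label=(\arabic*)]
\item Order the units uniformly at random, and toss independent fair coins
$R_1,\dots,R_n\in\{0,1\}$.
\item Call $i$ an \emph{ego} if it comes first in $K_i$.
\item For each ego $i$, give $\Cl_i$ a fixed pattern of treatments that produces $x_i^+$ if
$R_i=1$, and one that produces $x_i^-$ if $R_i=0$. For the DTE, treat $i$ according to
$R_i$ and leave its neighbors untreated.
\item Assign the remaining units by any rule.
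\end{enumerate}
Distinct egos are more than $r$ apart, so step (3) is consistent. For $r=1$ they share only
neighbors, which are all untreated. For $r=2$ their closed neighborhoods are disjoint.
These are KAR's designs IS-1 and IS-2, including the variant for indirect effects, and their
estimator is
\[
\hat\tau_{\mathrm{IS}}=\frac1n\sum_iW_i,
\qquad
W_i=2b_i\,\ind\{i\text{ is an ego}\}\,(2R_i-1)\,Y_i^{\obs}.
\]

\subsection{The variance as a sum of squares}

Write $\delta_i=Y_i(x_i^+)-Y_i(x_i^-)$. The \emph{leader} $\ell_i$ is the first unit of
$K_i$, so $i$ is an ego exactly when $\ell_i=i$. Let $S_k=\{i:\ell_i=k\}$ be the set of
units led by $k$.

\begin{theorem}[Variance of the independent-set designs]
\label{thm:main}
On every graph, $\hat\tau_{\mathrm{IS}}$ is unbiased and
\begin{equation}
\label{eq:squares}
n^2\Var(\hat\tau_{\mathrm{IS}})=\sum_k\E\Big(W_k-\sum_{i\in S_k}\delta_i\Big)^2 .
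\end{equation}
Consequently,
\[
\Var(\hat\tau_{\mathrm{IS}})\le\frac{16M^2}{n}
\min\Big\{b_{\max},\ \frac1n\sum_kb_k^2\Big\}
\le\frac{16M^2(1+d_{\max}^{\,r})}{n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. KAR obtain the orders $d/n$ and $d^2/n$ on locally
tree-like regular graphs. The theorem shows that neither regularity nor tree-likeness is
needed.

\begin{remark}[Sharpness for the direct effect]
Take disjoint cliques of size $d+1$ and the identity exposure mapping. Within a clique the
events $\{D_i=(1,0)\}$ are disjoint, so their inverse probabilities sum to at least
$(d+1)^2$. By Theorem~\ref{thm:fixed}(ii), every design and every unbiased estimator of the
DTE have worst-case variance at least $M^2d/n$.
\end{remark}

\subsection{Recovering the pairwise formulas}

KAR also give exact covariances and bounds with explicit constants. Theorem~\ref{thm:main}
does not use them, but they can be read off its proof.

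\begin{corollary}[Exact covariances]
\label{cor:pairs}
For $i\ne j$, let $s_{ij}=|K_i\cap K_j|$ and $J_{ij}=s_{ij}/(b_i+b_j-s_{ij})$. Then
\[
\Cov(W_i,W_j)=
\begin{cases}
-\delta_i\delta_j,& j\in K_i,\\
\delta_i\delta_jJ_{ij},& j\notin K_i,
\end{cases}
\]
and
\[
\Var(\hat\tau_{\mathrm{IS}})
\le\frac{4M^2}{n^2}\sum_i\Big\{b_i+(b_i-1)+\sum_{j\notin K_i}J_{ij}\Big\}
\le\frac{4M^2}{n^2}\sum_i(b_i^2-b_i+1).
\]
\end{corollary}

The proof is in Appendix~\ref{app:pairs}. Since the coins are independent,
$\Cov(W_i,W_j)=\delta_i\delta_j\{b_ib_j\Pr(i,j\text{ are egos})-1\}$, so the first display
gives KAR's joint inclusion probabilities and exact variance identities. The first
inequality is their explicit bound for both designs. For $r=1$ the last summand is
$1+d_i+d_i^2$, which is their second-moment bound with the same constant.

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:comparison} lists the decomposition and the variance results announced in
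KAR's abstract. Each is recovered in the same or a stronger form. We do not revisit their
side results, such as the sparse-seeding limits or the evaluation of $\rho_{ij}$ under
complete randomization, and we do not use them.

\begin{table}[ht]
\centering\small
\caption{Correspondence with KAR. Rates omit $M$ and constants, and $d=d_{\max}\ge1$.}
\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\hline
Result (section of KAR) & Form in KAR & Form here & Statement\\
\hline
Decomposition (2.3) & full rank & same & Theorem~\ref{thm:decomposition}\\
Three-term bound (4.2, 4.3) & overlap $H_iH_j$ & overlap $\sqrt{V_iV_j}$
  & Theorem~\ref{thm:fixed}(i)\\
Lower bound (4.2) & largest term & sum of terms & Theorem~\ref{thm:fixed}(ii)\\
Classical, cluster designs (4.2, 5.4) & exponential & exponential
  & Corollary~\ref{cor:separation}(a,b)\\
EDE (4.3) & $(1+\cavg)/n$ & same & Corollary~\ref{cor:separation}(c)\\
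EIE (4.3) & $d^2(1+\cavg)/n$ & $d(1+\cavg)/n$ & Corollary~\ref{cor:separation}(c)\\
IS-1, every graph (5.1) & $d^2/n$ & $d/n$ & Theorem~\ref{thm:main}\\
IS-2, every graph (5.2, 5.3) & $d^4/n$ & $d^2/n$ & Theorem~\ref{thm:main}\\
Exact variances (5.1, 5.2) & pairwise & same & Corollary~\ref{cor:pairs}\\
\hline
\end{tabular}
\end{table}

Identity~\eqref{eq:squares} also shows which features of the graph matter. KAR suggest that
heavily overlapping neighborhoods can make the pairwise sum for IS-1 as large as $nd^2$ on
a $d$-regular graph. This cannot happen. Each $J_{ij}$ is the probability that $i$ and $j$
have the same leader, and at most $d+1$ units share any leader, so the sum is at most
$n(d+1)$. Hubs are a real difficulty. On a star, the center typically leads a constant
fraction of the population and our bound does not tend to zero. There the design of
\citet{kandiros2024}, which remains consistent for the DTE, is preferable.

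\appendix

\section{Proof for Section~\ref{sec:models}}
\label{app:models}

\begin{proof}[Proof of Theorem~\ref{thm:decomposition}]
A function on $\{0,1\}$ is affine in exactly one way, so $Y_i(z,e)=u(e)+z\,v(e)$ for unique
$u$ and $v$. A function of $e$ is, in exactly one way, a constant plus a function vanishing
at $0$. Write $u=\alpha_i+B_i$ and $v=\beta_i+C_i$ accordingly. Both steps are linear
bijections.
\end{proof}

\section{Proofs for Section~\ref{sec:estimation}}
\label{app:estimation}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
(i) The summand $X_i=h_iY_i^{\obs}$ is a function of $\Zv_{\Cl_i}$, with $|X_i|\le MH_i$
and $\Var(X_i)\le M^2V_i$. Expand $\Var(\sum_iX_i)$. Bound a covariance by
$M^2\sqrt{V_iV_j}$ using Cauchy--Schwarz if $c_{ij}=1$, and by $M^2\rho_{ij}H_iH_j$ using
the definition of $\rho_{ij}$ if $c_{ij}=0$. For the Horvitz--Thompson weights, summing over
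the values of $D_i$ gives $\E X_i=\sum_xw_i(x)Y_i(x)$ and the formula for $V_i$.

(ii) We may assume that the worst-case variance is finite. Draw the entries of the table
independently and uniformly from $\{-M,M\}$, independently of $\omega$, and let $\E$ average
over both. Index the entries with $w_i(x)\ne0$ by $a=(i,x)$, and put
$I_a=\ind\{D_i=x\}$. Let
\[
g=\hat\tau-\hat\tau_{\mathrm{HT}},
\qquad
Q=\hat\tau_{\mathrm{HT}}-\tau=\frac1n\sum_aw_aY_a\Big(\frac{I_a}{\pi_a}-1\Big).
\]
Since $g$ has mean zero for each table, $\E[gY_a]=0$. Since $g$ does not depend on $Y_a$
when $I_a=0$, also $\E[gY_a(1-I_a)]=0$. Subtracting gives $\E[gY_aI_a]=0$, so $\E[gQ]=0$.
Therefore
\[
\sup_{|Y|\le M}\Var(\hat\tau)\ge\E(g+Q)^2\ge\E Q^2
=\frac{M^2}{n^2}\sum_aw_a^2\Big(\frac1{\pi_a}-1\Big),
\]
where the cross terms in $\E Q^2$ vanish because the signs are independent.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:separation}}

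\begin{proof}
(a) Reveal the treatments in $\Cl_i$ one at a time. In the exchangeable case, first
condition on the number treated. Each treatment takes either value with conditional
probability at least $\epsilon/2$. This is clear under independence. In the exchangeable
case it holds because at least $\epsilon n/2$ treated and $\epsilon n/2$ control labels
remain at every draw. So each pattern on $\Cl_i$ has probability between
$(\epsilon/2)^{d_i+1}$ and $(1-\epsilon/2)^{d_i+1}$. The combination $x_i^+$ arises from at
least one pattern and $x_i^-=(0,0)$ from exactly one, which bounds $V_i$. For the lower
bound, keep the terms $x=(0,0)$ in Theorem~\ref{thm:fixed}(ii).

(b) Keep the same terms, now with $\pi_i(0,0)=2^{-m_i}$.

(c) Averaging over $Z_k$ first gives $\E[s_kY_i^{\obs}]=\E\,\nabla_kY_i(\Zv)$, so both
estimators are unbiased. The $s_k$ are independent and centered, with
$\E s_k^2=1/\{p_k(1-p_k)\}\le\kappa$. Hence $V_i\le\kappa$ for the EDE and
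$V_i\le\kappa d_i$ for the EIE. Apply Theorem~\ref{thm:fixed}(i), noting that $\rho_{ij}=0$
when $c_{ij}=0$. On an undirected graph, each $j$ with $c_{ij}=1$ lies in
$\Cl_k\setminus\{i\}$ for some $k\in N_i$. Thus
$n\cavg\le\sum_i\sum_{k\in N_i}d_k=\sum_kd_k^2$.
\end{proof}

\section{Proofs for Section~\ref{sec:designs}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Let $k_1,\dots,k_n$ be the random order, and let $\mathcal F_t$ be generated by
$k_1,\dots,k_t$ and their coins. Put
\[
\xi_{it}=(W_i-\delta_i)\,\ind\{\ell_i=k_t\},
\qquad\text{so that}\qquad
W_i-\delta_i=\sum_t\xi_{it}.
\]
The event $\{\ell_i=k_t\}$ says that $K_i$ contains $k_t$ and none of
$k_1,\dots,k_{t-1}$. On this event $W_i$ is determined by $k_t$ and its coin, so $\xi_{it}$
is $\mathcal F_t$-measurable. Given this event and $\mathcal F_{t-1}$, the unit $k_t$ is
uniform on $K_i$ and its coin is fair. The conditional mean of $W_i$ is then
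$b_i^{-1}\cdot2b_i\cdot\delta_i/2=\delta_i$. Hence $\E(\xi_{it}\mid\mathcal F_{t-1})=0$.

It follows that $\hat\tau_{\mathrm{IS}}$ is unbiased and, since martingale differences are
orthogonal,
\[
n^2\Var(\hat\tau_{\mathrm{IS}})=\sum_t\E\Big(\sum_i\xi_{it}\Big)^2
=\E\sum_k\Big\{\sum_{i\in S_k}(W_i-\delta_i)\Big\}^2 .
\]
As $W_i=0$ unless $\ell_i=i$, we have $\sum_{i\in S_k}W_i=W_k$. This
proves~\eqref{eq:squares}.

The variable $W_k$ is at most $2Mb_k$ in absolute value and vanishes outside an event of
probability $1/b_k$, so $\E W_k^2\le4M^2b_k$. Using $|\delta_i|\le2M$ and
$(u-v)^2\le2u^2+2v^2$,
\[
n^2\Var(\hat\tau_{\mathrm{IS}})\le8M^2\Big\{\sum_kb_k+\E\sum_k|S_k|^2\Big\}.
\]
The sets $S_k$ partition the $n$ units, and $S_k\subseteq K_k$. So each of the two terms in
braces is at most $\min\{nb_{\max},\sum_kb_k^2\}$.
\end{proof}

If the coins have bias $q\in(0,1)$, replace the weight $2b_i$ by $b_i/q$ when $R_i=1$ and
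by $b_i/(1-q)$ when $R_i=0$. The conditional mean of $W_i$ is still $\delta_i$, so
unbiasedness and~\eqref{eq:squares} are unchanged.

\subsection{Proof of Corollary~\ref{cor:pairs}}
\label{app:pairs}

\begin{proof}
If $j\in K_i$, then $i$ and $j$ are never both egos, so $W_iW_j=0$ and the covariance is
$-\delta_i\delta_j$. If $j\notin K_i$, a common leader of $i$ and $j$ is neither of them, so
$W_i=W_j=0$ on $\{\ell_i=\ell_j\}$. By the orthogonality used above,
\[
\Cov(W_i,W_j)=\sum_t\E\,\xi_{it}\xi_{jt}=\delta_i\delta_j\Pr(\ell_i=\ell_j).
\]
The leaders agree exactly when the first unit of $K_i\cup K_j$ lies in $K_i\cap K_j$, which
has probability $J_{ij}$.

The first inequality follows from $\Var(W_i)\le4M^2b_i$ and $|\delta_i\delta_j|\le4M^2$.
For the second, use $J_{ij}\le s_{ij}$. The sum $\sum_i\sum_{j\notin K_i}s_{ij}$ counts
certain triples of distinct units $(i,j,k)$ with $i,j\in K_k$, so it is at most
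$\sum_k(b_k-1)(b_k-2)$.
\end{proof}

\end{document}
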